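\documentclass[10pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator*{\esssup}{esssup}
\DeclareMathOperator*{\essinf}{essinf}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Wop}{W^{\rm op}}
\newcommand{\Wobs}{W^{\rm obs}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The value of observing the state in stochastic differential games\\ for coupled FBSDEs with jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.} We study zero-sum stochastic differential games for scalar, Lipschitz, uniformly well-posed forward-backward stochastic differential equations (FBSDEs) with jumps, in which the backward component $Y$ enters the forward equation through the drift only. We ask what the minimizer, who already sees the noise and the past controls of his opponent, gains by also seeing the past of the forward state. A strategy is required to have closed-loop solutions and is judged by the worst of them. Without coupling the gain is zero. With coupling it is decided by comparing the lower value function $W$ with the value function $\check W$ of the game with reversed objectives. Suppose that the diffusion is nondegenerate and the drift is strictly monotone in $Y$. If $\check W>W$ at a single intermediate point, then looking at the past trajectory on two dates is worth as much as being told the opponent's entire control process in advance. If $\check W<W$ at all intermediate points, observation is worth nothing. When a vanishing error in the terminal condition is allowed, the second conclusion extends to $\check W\le W$, and the two cases are exhaustive. In an example satisfying the monotonicity and Isaacs' conditions, an arbitrarily weak coupling lowers the guaranteed payoff by a fixed amount.

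\bigskip
\noindent\textbf{Keywords.} Coupled FBSDEs with jumps, stochastic differential game, nonanticipative strategy, state feedback, open-loop value, stochastic backward semigroup

\section{Introduction}

Backward stochastic differential equations (BSDEs) have served to define payoffs in stochastic control since the work of Pardoux, Peng \cite{PP}. When the solution of the backward equation acts on the forward one, as in models with a large investor (see Ma, Yong \cite{MY}), the system is a coupled FBSDE. Its solvability under monotonicity conditions is due to Hu, Peng \cite{HP} and Peng, Wu \cite{PW}. For systems with jumps we refer to Wu \cite{Wu} and Li, Wei \cite{LWp}, and for the associated control problems to Li, Wei \cite{LWc} and Hu, Ji and Xue \cite{HJX}.

Zero-sum stochastic differential games (SDGs) were first solved by Fleming, Souganidis \cite{FS}, with the nonanticipative strategies of Elliott, Kalton \cite{EK}. Payoffs given by decoupled BSDEs were treated by Buckdahn, Li \cite{BL}, and with jumps by Buckdahn, Hu and Li \cite{BHL} and recently Luo, Wei and Wen \cite{LWW}. Li, Wei \cite{LW} introduced SDGs for fully coupled FBSDEs with jumps. They obtained the existence of the value under Isaacs' condition when the diffusion and jump coefficients do not depend on the backward variables.

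The strategies of \cite{LW} react to the noise and to the opponent's past controls, but not to the state. In a decoupled game this is no restriction, because the state can be computed from these data. Accordingly, the feedback formulations of Krasovskii, Subbotin \cite{KS}, Cardaliaguet, Rainer \cite{CR}, Pham, Zhang \cite{PZ} and S\^{\i}rbu \cite{Si} are again governed by Isaacs' equations, whereas open-loop values in general are not (see Buckdahn's example in \cite{PZ}). In a coupled game the state depends on $Y$, and $Y$ depends on controls which have not yet been played. So the past of the state carries new information, and it is natural to ask what this information is worth. We have not found this question in the literature.

More precisely, we consider the system
\begin{equation}\label{sys}
\left\{\begin{aligned}
dX_s&=b(s,X_s,Y_s,u_s,v_s)ds+\sigma(s,X_s,u_s,v_s)dB_s+\int_Eh(s,X_{s-},u_s,v_s,e)\tilde\mu(ds,de),\\
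dY_s&=-f\Big(s,X_s,Y_s,Z_s,\int_EK_s(e)l(e)\lambda(de),u_s,v_s\Big)ds+Z_sdB_s+\int_EK_s(e)\tilde\mu(ds,de),
\end{aligned}\right.
\end{equation}
with $X_t=x$ and $Y_T=\Phi(X_T)$. Player I chooses $u$ and receives $J(t,x;u,v):=Y_t$ from Player II, who chooses $v$. This is the class for which the value is obtained in \cite{LW} (see Remark \ref{rclass}). With $\beta$ ranging over the nonanticipative strategies of Player II, put
\begin{equation}\label{values}
\begin{gathered}
W(t,x)=\essinf_{\beta}\esssup_{u}J(t,x;u,\beta(u)),\qquad
\check W(t,x)=\esssup_{\beta}\essinf_{u}J(t,x;u,\beta(u)),\\
\Wop(t,x)=\esssup_u\essinf_vJ(t,x;u,v).
\end{gathered}
\end{equation}
Here $W$ is the lower value function of \cite{LW}, and $\check W$ is the value obtained when the two objectives are reversed. The open-loop value $\Wop\le W$ is what Player II can secure if the whole process $u$ is announced to him at time $t$.

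We let Player II look at the past of $X$ on finitely many dates, and call $\Wobs$ the least payoff he can then guarantee over all closed-loop solutions. Our main result, Theorem \ref{main}, assumes Lipschitz coefficients and uniform well-posedness, and states the following.
\begin{itemize}
\item If $\check W<W$ on $(t,T)\times\R$, then $\Wobs(t,x)=W(t,x)$.
\item If $\check W>W$ at one point of $(t,T)\times\R$, $\sigma$ is nondegenerate and $b$ is strictly monotone in $y$, then $\Wobs(t,x)=\Wop(t,x)$.
\end{itemize}
If an error tending to zero is allowed in the terminal condition, the first statement holds for $\check W\le W$ and the second remains true. For nondegenerate $\sigma$ and strictly monotone $b$, no intermediate value is then possible. For smooth $\Phi$ the second case follows from an explicit inequality for the Hamiltonian at one terminal point (Proposition \ref{ham}).

The mechanism is as follows. Player II reads $Y_t$ from the drift of $X$. Where $\check W>W$ he can push the continuation payoff to either side of a given level, so he can make any unwanted value of $Y_t$ inconsistent with the equations. He uses the remaining values as labels for his own controls, and an intermediate value argument shows that a consistent label always exists. Where $\check W<W$, Player I can instead keep $(X,Y)$ between the graphs of $\check W$ and $W$ and reach the terminal condition exactly.

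Several ideas have earlier sources. It is known in economics that a policy reacting to forecasts may have no equilibrium (Bernanke, Woodford \cite{BW}), and that inconsistent threats can be used to select equilibria; see the criticism of such threats in Bassetto \cite{Ba} and Atkeson, Chari and Kehoe \cite{ACK}. Extracting information from a consistency requirement recalls Deutsch \cite{De}. The construction between two graphs is in the spirit of the stable bridges of \cite{KS} and of the target games of Bouchard, Nutz \cite{BN}.

The paper is organized as follows. Section 2 collects the estimates we need. Section 3 defines the game with observation and states the main result, whose two halves are proved in Sections 4 and 5. Section 6 gives an example, including a degenerate version in which $W$ is beaten by a strategy with a unique closed-loop solution for every $u$. A dynamic programming inequality is proved in the Appendix.

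\section{Preliminaries}

We work on the Wiener-Poisson space $(\Omega,\F,(\F_s),P)$ of \cite{BHL,LW}. It carries a $d$-dimensional Brownian motion $B$ and an independent Poisson random measure $\mu$, both indexed by the whole time axis, and $(\F_s)$ is their augmented filtration. The marks lie in $E=\R^{d'}\setminus\{0\}$, the compensator is $ds\,\lambda(de)$ with $\int_E(1\wedge|e|^2)\lambda(de)<\infty$, and $\tilde\mu$ is the compensated measure. We write $\E_s=\E[\,\cdot\,|\F_s]$, and $\|\cdot\|$ for the norm of $L^2(\lambda)$. The space $\mathcal S^2$ consists of the adapted c\`adl\`ag processes with square integrable supremum. A solution of (\ref{sys}) always has $X,Y\in\mathcal S^2$ real-valued and $Z,K$ predictable with $\E\int(|Z_s|^2+\|K_s\|^2)ds<\infty$. Relations between random variables hold $P$-a.s., and $C$ denotes constants which do not depend on the controls.

Let $U,V$ be compact metric spaces, with fixed points $u_0\in U$, $v_0\in V$. By $\cU_{s,r}$ and $\cV_{s,r}$ we denote the predictable $U$- and $V$-valued processes on $[s,r]$. The sign $\equiv$ means equality $d\tau\,dP$-a.e., and $\oplus$ means concatenation. As in \cite{LW}, $\cB_{s,r}$ is the set of maps $\beta:\cU_{s,r}\to\cV_{s,r}$ such that, for every stopping time $S$ with values in $[s,r]$, $u\equiv u'$ on $[[s,S]]$ implies $\beta(u)\equiv\beta(u')$ on $[[s,S]]$.

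\subsection{Coupled FBSDEs with jumps}

The following assumptions are in force throughout.
\begin{description}
\item[(H2.1)] The functions $b,\sigma,h,f,\Phi,l$ are deterministic and measurable. The first four are continuous in $(s,u,v)$, and $b,\sigma,f,\Phi$ are uniformly Lipschitz in $(x,y,z,k)$. The function $f$ is non-decreasing in $k$. Finally, $l\ge0$, and $l(e)$, $|h(s,0,u,v,e)|$ and the Lipschitz constant of $h(s,\cdot,u,v,e)$ are at most $C(1\wedge|e|)$.
\item[(H2.2)] For all $s$, all $\zeta\in L^2(\F_s)$ and all controls, (\ref{sys}) has a unique solution on $[s,T]$ with $X_s=\zeta$ and $Y_T=\Phi(X_T)$. For some constant $L>0$, $J(s,\zeta;u,v):=Y_s$ satisfies
\[
|J(s,\zeta;u,v)|\le L(1+|\zeta|),\qquad |J(s,\zeta;u,v)-J(s,\zeta';u,v)|\le L|\zeta-\zeta'|.
\]
\end{description}

\begin{remark}\label{rclass}\rm
(H2.2) holds if $b$ does not depend on $y$, or if $T$ is small. It also holds under the monotonicity condition of \cite{LW}, by \cite[Lemma 2.1 and Proposition 3.1]{LWp}. In \cite[Section 5]{LW} the drift may formally depend on $z$ as well. But for equal values of $x$ that condition, with $G=1$, gives $(b(y,z)-b(\bar y,\bar z))(y-\bar y)\le0$. Letting $\bar y\to y$ from both sides shows that $b$ does not depend on $z$.
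\end{remark}

A \emph{terminal function at time $r$} is an $\F_r\otimes\cB(\R)$-measurable function $\Psi$ which is $L$-Lipschitz in $x$ and satisfies $|\Psi(x)|\le(L+1)(1+|x|)$. An example is $J(r,\cdot\,;u,v)$. Given a solution of (\ref{sys}) with controls $(u,v')$, and another control $v$, let $\Delta b,\Delta\sigma,\Delta h,\Delta f$ be the changes of the coefficients along this solution when $v'$ is replaced by $v$. Put
\[
\Delta_{s,r}=\Big(\int_s^r(|\Delta b|+|\Delta f|)d\tau\Big)^2+\int_s^r(|\Delta\sigma|^2+\|\Delta h\|^2)d\tau .
\]

\begin{lemma}\label{short}
There is $\delta_0\in(0,1]$ with the following property. For $0<r-s\le\delta_0$, $\zeta\in L^2(\F_s)$ and a terminal function $\Psi$ at time $r$, system (\ref{sys}) has a unique solution on $[s,r]$ with $X_s=\zeta$ and $Y_r=\Psi(X_r)$. We write $G^{\zeta;u,v}_{s,r}[\Psi]:=Y_s$. Moreover:

{\rm(i)} $|Y_\tau|\le C(1+|X_\tau|)$, $\ \E_s\int_s^r(|Z|^2+\|K\|^2)d\tau\le C(1+|\zeta|^2)$, and
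\[
\E_s\sup_{\tau\in[s,r]}\big(|X_\tau-\zeta|^2+|Y_\tau-\E_\tau\Psi(\zeta)|^2\big)\le C(1+|\zeta|^2)(r-s).
\]

{\rm(ii)} Every solution $(X',Y',Z',K')$ of (\ref{sys}) on $[s,r]$ with controls $(u,v')$ satisfies
\[
|Y'_s-G^{\zeta;u,v}_{s,r}[\Psi]|^2\le C|X'_s-\zeta|^2+C\E_s\big[|Y'_r-\Psi(X'_r)|^2+\Delta_{s,r}\big].
\]
\end{lemma}

These are the standard small-time estimates; see \cite[Section 3]{LWp}. Freezing $Y$ in the drift defines a map on $\mathcal S^2$ with Lipschitz constant $C(r-s)$, and the bounds follow from the usual conditional estimates for SDEs and BSDEs. The operator $G$ is Peng's backward semigroup. By uniqueness,
\begin{equation}\label{flow}
J(s,\zeta;u,v)=G^{\zeta;u,v}_{s,r}[J(r,\cdot\,;u,v)],
\end{equation}
and $J$ and $G$ are \emph{local}: their values on an event of $\F_s$ depend only on the data on that event.

\begin{lemma}\label{stab}
Every solution of (\ref{sys}) on $[s,T]$ with controls $(u,v')$ satisfies
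\[
|Y_s-J(s,X_s;u,v)|^2\le C\E_s\big[|Y_T-\Phi(X_T)|^2+\Delta_{s,T}\big].
\]
In particular, $v\mapsto J(s,x;u,v)$ is continuous from convergence in $d\tau\,dP$-measure to $L^2$. If $v\equiv v'$ on $[s+\delta,T]$ with $\delta\le\delta_0$, then $|J(s,x;u,v)-J(s,x;u,v')|\le C(1+|x|)\delta^{1/2}$.
\end{lemma}

\begin{proof}
Take a partition $(r_i)$ of $[s,T]$ into the least number of equal steps of length at most $\delta_0$, and set $D_i=Y_{r_i}-J(r_i,X_{r_i};u,v)$. By (\ref{flow}) and Lemma \ref{short}(ii), $|D_i|^2\le C\E_{r_i}[|D_{i+1}|^2+\Delta_{r_i,r_{i+1}}]$. Iteration gives the estimate. The two consequences follow from dominated convergence and from Lemma \ref{short}(i), respectively.
\end{proof}

The next lemma adapts the duality proof of the comparison theorem (cf.\ \cite{Wu}) to processes with finitely many discontinuities.

\begin{lemma}\label{dual}
After decreasing $\delta_0$, there is a constant $N\ge0$ such that the following holds. Let $s=s_0<\dots<s_n=r\le s+\delta_0$, and let $\Psi$ be a terminal function at time $r$. Let $(X^i,Y^i,Z^i,K^i)$ solve (\ref{sys}) on $[s_{i-1},s_i]$ with controls $(u,v)$, where $X^1_s=\zeta$ and $X^{i+1}_{s_i}=X^i_{s_i}$. Put $\xi_i=Y^i_{s_i}-Y^{i+1}_{s_i}$ for $i<n$, and $\xi_n=Y^n_r-\Psi(X^n_r)$. Then
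\[
Y^1_s-G^{\zeta;u,v}_{s,r}[\Psi]=\E_s\sum_{i=1}^np_{s_i}\xi_i
\]
for a positive process $p$ with $\E_s\sup_\tau p_\tau^2\le C$ and $\E_sp_r\ge e^{-N(r-s)}$.
\end{lemma}

\begin{proof}
Let $(\hat X,\hat Y,\hat Z,\hat K)$ be the difference between the concatenated process and the solution defining $G[\Psi]$. On each subinterval it solves a linear system whose coefficients are difference quotients $b_x,b_y,\sigma_x,h_x,f_x,f_y,f_z,f_k$. They are bounded, $|h_x|\le C(1\wedge|e|)$ and $f_k\ge0$. Also $\hat Y_r=\Psi_x\hat X_r+\xi_n$ with $|\Psi_x|\le L$. Consider the adjoint system
\begin{align*}
dp&=(f_yp+b_yq)d\tau+pf_zdB+\int_Ep_{-}f_kl\,\tilde\mu(d\tau,de),&p_s&=1,\\
dq&=-\Big(f_xp+b_xq+\sigma_x\varphi+\int_Eh_x\psi\,d\lambda\Big)d\tau+\varphi\,dB+\int_E\psi\,\tilde\mu(d\tau,de),&q_r&=\Psi_xp_r.
\end{align*}
For small $\delta_0$ it is solvable by the same contraction as before. Since it is homogeneous, the a priori estimate started at time $\tau$ gives $|q_\tau|\le C|p_\tau|$. Hence $p$ is a stochastic exponential with bounded drift and nonnegative jumps, which gives the stated properties of $p$.

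By It\^o's formula, $p\hat Y$ and $q\hat X$ both have the drift $b_yq\hat Y-f_xp\hat X$. So $p\hat Y-q\hat X$ is a martingale on each subinterval. It starts at $\hat Y_s$, decreases by $p_{s_i}\xi_i$ at $s_i$ for $i<n$, and ends at $p_r\xi_n$.
\end{proof}

For $n=1$ and two terminal functions $\Psi,\Psi'$ we get
\begin{equation}\label{comp}
G^{\zeta;u,v}_{s,r}[\Psi']-G^{\zeta;u,v}_{s,r}[\Psi]=\E_s\big[p_r(\Psi'-\Psi)(X'_r)\big],
\end{equation}
where $X'$ is the state associated with $\Psi'$. We also need a conditional intermediate value theorem.

\begin{lemma}\label{ivt}
Let $\theta^-\le\theta^+$ be $\F_s$-measurable. Let $F$ assign an $\F_s$-measurable variable to each $\F_s$-measurable $\theta\in[\theta^-,\theta^+]$. Suppose that $F(\theta)=F(\theta')$ on $\{\theta=\theta'\}$, and that $F(\theta_j)\to F(\theta)$ in probability whenever $\theta_j\to\theta$ a.s. If $F(\theta^-)F(\theta^+)\le0$ on $A\in\F_s$, then $F(\theta)=0$ on $A$ for some such $\theta$.
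\end{lemma}

\begin{proof}
Bisection gives nested $\F_s$-measurable intervals $[\theta_j^-,\theta_j^+]$ which shrink to some $\theta$ and satisfy $F(\theta_j^-)F(\theta_j^+)\le0$ on $A$. In the limit, $F(\theta)^2\le0$ on $A$.
\end{proof}

\subsection{The value functions}

Define $W,\check W,\Wop$ by (\ref{values}), with $u\in\cU_{t,T}$, $v\in\cV_{t,T}$ and $\beta\in\cB_{t,T}$. Replacing $(Y,Z,K)$ by $(-Y,-Z,-K)$ preserves (H2.1) and (H2.2), and the lower value function of the new game is $-\check W$. Statements about $W$ therefore have mirror images for $\check W$.

Let $\beta\in\cB_{s,r}$ and $A\in\F_s$. If $u\equiv u'$ on $A$, then $\beta(u)\equiv\beta(u')$ on $A$; to see this, take $S=r$ on $A$ and $S=s$ elsewhere. Thus controls and strategies can be \emph{pasted} along countable $\F_s$-measurable partitions. By locality, the essential extrema of $J$ and $G$ are attained up to any positive $\F_s$-measurable error.

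\begin{lemma}\label{reg}
The functions $W$ and $\check W$ are deterministic, $L$-Lipschitz in $x$, bounded by $L(1+|x|)$, and equal to $\Phi$ at time $T$. Each of them satisfies $|w(s,x)-w(r,x)|\le C(1+|x|)|r-s|^{1/2}$.
\end{lemma}

\begin{proof}
The bounds in $x$ follow from (H2.2). That $W$ is deterministic is \cite[Proposition 3.1]{LW}, whose proof uses only these bounds and uniqueness. Indeed, $W(s,x)$ is invariant under the exchange of the noises on $(s-2j,s-j]$ and $(s-j,s]$ for every $j\ge1$, and a bounded $\F_s$-measurable variable with this property is constant \cite[Lemma 3.2]{BHL}.

For $0<r-s\le\delta_0$, (\ref{flow}) and Lemma \ref{short}(i) give
\[
|J(s,x;u,v)-\E_sJ(r,x;u,v)|\le C(1+|x|)(r-s)^{1/2}.
\]
For the upper bound on $W(s,x)$, let Player II play $v_0$ until time $r$ and then a nearly optimal strategy for $(r,x)$. For the lower bound, given $\beta$, let Player I play $u_0$ until time $r$ and then a nearly best reply at $(r,x)$ to $u'\mapsto\beta(u_0\oplus u')|_{(r,T]}$.
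\end{proof}

\begin{proposition}\label{dpp}
Let $0<r-s\le\delta_0$, $\zeta\in L^2(\F_s)$ and $\beta\in\cB_{s,r}$. Then
\[
\esssup_{u\in\cU_{s,r}}G^{\zeta;u,\beta(u)}_{s,r}[W(r,\cdot)]\ge W(s,\zeta),\qquad
\essinf_{u\in\cU_{s,r}}G^{\zeta;u,\beta(u)}_{s,r}[\check W(r,\cdot)]\le \check W(s,\zeta).
\]
\end{proposition}

The first inequality corresponds to one half of the dynamic programming principle of \cite{LW}. In the Appendix we explain why a new proof is needed, and give one.

\section{Stochastic differential games with observation of the state}

Fix $(t,x)\in[0,T)\times\R$.

\begin{definition}\label{obs}
An observing strategy for Player II consists of dates $t=t_0<\dots<t_n=T$ and a map $\beta:\cU_{t,T}\times\mathcal S^2\to\cV_{t,T}$ with the following property. For every $i<n$ and every stopping time $S$ with values in $[t,T]$, if $u\equiv u'$ on $[[t,S]]$ and $X=X'$ on $[[t,S\wedge t_i]]$, then $\beta(u,X)\equiv\beta(u',X')$ on $[[t,S\wedge t_{i+1}]]$.
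\end{definition}

Thus, on $(t_i,t_{i+1}]$, Player II has the information he has in \cite{LW}, together with the trajectory of $X$ up to time $t_i$. He is not shown $Y$, $Z$ or $K$.

\begin{definition}
Let $\eta\in[0,1]$. An $\eta$-play of $\beta$ is a pair of controls $(u,v)$ together with a solution of (\ref{sys}) on $[t,T]$ such that
\[
X_t=x,\qquad v\equiv\beta(u,X),\qquad |Y_T-\Phi(X_T)|\le\eta .
\]
A play is a $0$-play. The strategy $\beta$ is admissible if every $u\in\cU_{t,T}$ occurs in some play.
\end{definition}

We judge a strategy by its worst play, and set
\[
\Wobs_\eta(t,x)=\essinf_{\beta\ \rm admissible}\ \esssup_{\eta\text{-plays of }\beta}Y_t,\qquad
\Wobs=\Wobs_0,\qquad \Wobs_{0+}=\lim_{\eta\downarrow0}\Wobs_\eta .
\]
Admissibility is always meant for exact plays, so a positive $\eta$ can only help Player I.

\begin{proposition}\label{basic}
We have $\Wop\le\Wobs\le\Wobs_\eta\le W+C\eta$. If $b$ does not depend on $y$, then $\Wobs=W$.
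\end{proposition}

\begin{proof}
In a play $Y_t=J(t,x;u,v)$, so admissibility gives the first inequality. The second is clear. Every element of $\cB_{t,T}$ is an admissible observing strategy, so Lemma \ref{stab} gives the third.

If $b$ does not depend on $y$, we solve the forward equation successively on the intervals $[t_i,t_{i+1}]$ and find exactly one play for each $u$. By induction on $i$ and pathwise uniqueness, the resulting map $u\mapsto v$ belongs to $\cB_{t,T}$. Hence $\Wobs\ge W$.
\end{proof}

The second half of the main theorem needs one more assumption.
\begin{description}
\item[(H3.1)] (i) The map $y\mapsto b(s,x,y,u,v)$ is strictly decreasing for all $(s,x,u,v)$, or strictly increasing for all of them. (ii) $|\sigma|\ge\kappa$ for some constant $\kappa>0$.
\end{description}

\begin{theorem}\label{main}
Assume {\rm(H2.1)} and {\rm(H2.2)}.

{\rm(i)} If $\check W\le W$ on $(t,T)\times\R$, then $\Wobs_{0+}(t,x)=W(t,x)$. If $\check W<W$ on this set, then also $\Wobs(t,x)=W(t,x)$.

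{\rm(ii)} Assume {\rm(H3.1)}, and let $\check W(s_0,x_0)>W(s_0,x_0)$ for some $(s_0,x_0)\in(t,T)\times\R$. Then there is $\eta_0>0$ such that
\[
\Wobs_\eta(t,x)=\Wop(t,x)\qquad\text{for all }\eta\in[0,\eta_0].
\]
Strategies with two observation dates in $(t,T)$ are enough to approach this value.

In particular, under {\rm(H3.1)}, $\Wobs_{0+}(t,x)$ is either $W(t,x)$ or $\Wop(t,x)$.
\end{theorem}

\begin{remark}\rm
The strategies used in (ii) depend discontinuously on the observed trajectory. They may have several plays for one $u$, all of which satisfy the bound on the payoff. We do not determine $\Wobs_0$ when $\check W\le W$ with equality at some point, and we do not treat coefficients $\sigma,h$ which depend on $(y,z)$.
\end{remark}

The hypothesis of (ii) can often be read off the data. For $\Phi\in C^2$ with $\Phi',\Phi''$ bounded, put
\begin{align*}
H(s,x,u,v)={}&\tfrac12|\sigma|^2\Phi''(x)+b(s,x,\Phi(x),u,v)\Phi'(x)+\int_E\big(\Phi(x+h)-\Phi(x)-\Phi'(x)h\big)d\lambda\\
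&+f\Big(s,x,\Phi(x),\Phi'(x)\sigma,\int_E\big(\Phi(x+h)-\Phi(x)\big)l\,d\lambda,u,v\Big),
\end{align*}
where $\sigma$ and $h$ are evaluated at $(s,x,u,v)$.

\begin{proposition}\label{ham}
Let $\Phi$ be as above, and suppose that for some $x_0$
\begin{equation}\label{lastword}
\max_{u\in U}\min_{v\in V}H(T,x_0,u,v)<\min_{u\in U}\max_{v\in V}H(T,x_0,u,v).
\end{equation}
Then $\check W(s,x_0)>W(s,x_0)$ for all $s<T$ close to $T$. Hence, under {\rm(H3.1)}, $\Wobs=\Wop$ on the whole of $[0,T)\times\R$.
\end{proposition}

\begin{proof}
Start the system at $(s,x_0)$, where $s=T-\delta$. Put $\bar Y=Y-\Phi(X)$, $\bar Z=Z-\Phi'(X)\sigma$ and $\bar K=K-\Phi(X_-+h)+\Phi(X_-)$. By It\^o's formula this triple solves a BSDE with terminal value $0$ and driver
\[
H(\tau,X_\tau,u_\tau,v_\tau)+O(|\bar Y_\tau|+|\bar Z_\tau|+\|\bar K_\tau\|).
\]
The function $H$ is continuous and of quadratic growth in $x$, and the fourth moments of $X$ are bounded. So the standard BSDE estimate gives $\E_s[\sup|\bar Y|^2+\int_s^T(|\bar Z|^2+\|\bar K\|^2)d\tau]\le C\delta^2$, and the $O$-term contributes at most $C\delta^{3/2}$ to $\bar Y_s$. With Lemma \ref{short}(i) we obtain, uniformly in the controls,
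\[
J(s,x_0;u,v)=\Phi(x_0)+\E_s\int_s^TH(T,x_0,u_\tau,v_\tau)d\tau+o(\delta).
\]
Use the strategies $v_\tau=\pi^\mp(u_\tau)$, where $\pi^-$ and $\pi^+$ are measurable selections of a minimizer and of a maximizer of $H(T,x_0,u,\cdot)$. They give
\[
W(s,x_0)\le\Phi(x_0)+\delta\max_u\min_vH+o(\delta),\qquad
\check W(s,x_0)\ge\Phi(x_0)+\delta\min_u\max_vH-o(\delta).\qedhere
\]
\end{proof}

\begin{remark}\rm
If $H(T,x,u,v)=H_1(x,u)+H_2(x,v)$, then (\ref{lastword}) says that the oscillation of $H_2(x_0,\cdot)$ exceeds that of $H_1(x_0,\cdot)$. Exchanging the players and the sign of $Y$ gives the corresponding statement for an observing Player I, with the open-loop value $\essinf_v\esssup_uJ$. So, under (H3.1), at least one of the two players obtains his open-loop value by observing the state, unless the two oscillations agree at every $x$.
\end{remark}

\section{When observation is worth the open-loop value}

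We need two lemmas. The first recovers $Y$ from the trajectory of $X$.

\begin{lemma}\label{read}
Assume {\rm(H3.1)(i)}, and let $r\in(t,T]$. To every $(u,v,X)\in\cU_{t,T}\times\cV_{t,T}\times\mathcal S^2$ one can assign $\F_r$-measurable variables $R^0_r$ and $R^1_r$ such that:

{\rm(i)} if two triples agree on $[[t,S\wedge r]]$ for a stopping time $S$, then their variables agree on $\{S\ge r\}$;

{\rm(ii)} if $X$ is the state of a solution of (\ref{sys}) on $[t,r]$ with controls $(u,v)$, then $R^0_r=Y_t$ and $R^1_r=Y_r$.
\end{lemma}

\begin{proof}
Let $D=X-\int_t^\cdot\sigma\,dB-\int_t^\cdot\int_Eh\,d\tilde\mu$, with the coefficients evaluated along $(X_-,u,v)$. For $I=[\alpha,\alpha']\subset[t,r]$, let $y_I$ be the solution $y$ of
\[
\int_Ib(\tau,X_\tau,y,u_\tau,v_\tau)d\tau=D_{\alpha'}-D_\alpha ,
\]
and put $y_I=0$ if there is none. By strict monotonicity there is at most one solution. Let $R_r^0$ and $R_r^1$ be the limits of $y_I$ along $I=[t,t+1/j]$ and $I=[r-1/j,r]$, with the value $0$ where there is no finite limit.

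Property (i) holds because stochastic integration commutes with stopping. In case (ii) the right-hand side equals $\int_Ib(\tau,X_\tau,Y_\tau,u_\tau,v_\tau)d\tau$, so that $\inf_IY\le y_I\le\sup_IY$. The two limits are therefore $Y_t$ and $Y_{r-}=Y_r$.
\end{proof}

The second lemma is a support property, proved by the usual barrier argument.

\begin{lemma}\label{reach}
Assume {\rm(H3.1)(ii)}. Let a solution of (\ref{sys}) on $[t,s_0]$ satisfy $X_t=x$ and $|Y|\le C(1+|X|)$. Then $P(|X_{s_0}-x_0|<\rho\,|\,\F_t)>0$ for all $x_0\in\R$ and $\rho>0$.
\end{lemma}

\begin{proof}
Let $\ell$ be the affine function with $\ell(t)=x$ and $\ell(s_0)=x_0$. Put $w=X-\ell$ and $\psi(w)=((\rho^2-w^2)^+)^3$. The drift of $\psi(w_\tau)$ is
\[
\Lambda=\psi'(w)(b-\ell')+\tfrac12|\sigma|^2\psi''(w)+\int_E\big(\psi(w+h)-\psi(w)-\psi'(w)h\big)d\lambda .
\]
For $|w|\ge\rho$ we have $\Lambda\ge0$. For $|w|<\rho$ the coefficients $b,\sigma$ are bounded, $|h|\le C(1\wedge|e|)$, and $\psi''=6a(5w^2-\rho^2)$, where $a=\rho^2-w^2$.

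Suppose that $3\rho/4\le|w|<\rho$. The jumps with $|h|\le\rho/4$ contribute nonnegatively, since $\psi$ is convex on each half-line $\pm w\ge\rho/2$. The other jumps have bounded size and bounded total intensity, so they contribute at least $-C(\psi+|\psi'|)$. Hence $\Lambda\ge ca-Ca^2$ with $c>0$, and $\Lambda\ge0$ as soon as $a\le a_0$, for some small $a_0>0$.

For $a>a_0$ we have $\psi\ge a_0^3$ and $\Lambda\ge-C$. Altogether $\Lambda\ge-M\psi(w)$ for a constant $M$. Thus $e^{M\tau}\psi(w_\tau)$ is a bounded submartingale, and $\E_t\psi(X_{s_0}-x_0)\ge e^{-M(s_0-t)}\rho^6>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
Write $c=\Wop(t,x)$, a bounded $\F_t$-measurable variable, and fix $\eps>0$. We construct an admissible strategy all of whose $\eta_0$-plays satisfy $Y_t<c+3\eps$, with $\eta_0$ independent of $\eps$. By Proposition \ref{basic} this is enough.

(1) \emph{Two strategies at time $s_0$.} Write $W(s_0,x_0)=m-2a$ and $\check W(s_0,x_0)=m+2a$, where $a>0$. Choose $\beta^-,\beta^+\in\cB_{s_0,T}$ which are $a/2$-optimal for these two values, and let $\rho=a/(2L)$. For all $u$ and all $\zeta\in L^2(\F_{s_0})$,
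\begin{equation}\label{two}
J(s_0,\zeta;u,\beta^-(u))\le m-a,\qquad J(s_0,\zeta;u,\beta^+(u))\ge m+a\qquad\text{on }\{|\zeta-x_0|<\rho\}.
\end{equation}
By Lemma \ref{stab} there is $\eta_0\in(0,1]$ such that every solution of (\ref{sys}) on $[t,T]$ with $|Y_T-\Phi(X_T)|\le\eta_0$ satisfies
\begin{equation}\label{near}
|Y_s-J(s,X_s;u,v)|<a,\qquad s\in[t,T].
\end{equation}
Such a solution also satisfies $|Y|\le C(1+|X|)$.

(2) \emph{A path through a dense set of controls.} By Lemma \ref{stab} we can choose $t_1\in(t,s_0)$ such that replacing $v$ by $v_0$ on $[t,t_1]$ changes $J(t,x;u,v)$ by at most $\eps$. The set of controls equal to $v_0$ on $[t,t_1]$ is separable for convergence in measure. Let $(v^n)_{n\ge1}$ be a dense sequence in it. By Lemma \ref{stab} again,
\begin{equation}\label{dense}
\inf_nJ(t,x;u,v^n)\le\essinf_vJ(t,x;u,v)+\eps\le c+\eps\qquad\text{for every }u.
\end{equation}
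Put $v^\theta=v^1$ for $\theta\le1$. For $\theta\in[n,n+1]$, let $v^\theta$ equal $v^{n+1}$ up to time $t+(\theta-n)(T-t)$, and $v^n$ afterwards. Then $v^\theta$ and $v^{\theta'}$ differ on a set of times of measure at most $T|\theta-\theta'|$. Moreover, $v^\theta\in\cV_{t,T}$ for every $\F_{t_1}$-measurable $\theta$. Finally, let
\[
\chi(\theta)=c+3\eps-\eps e^{1-\theta}.
\]
This is an increasing bijection from $\R$ onto $(-\infty,c+3\eps)$, and $\chi(\theta)\ge c+2\eps$ for $\theta\ge1$.

(3) \emph{The strategy.} The observation dates are $t_1$ and $s_0$. Player II plays $v_0$ on $[t,t_1]$ and then computes $y=R^0_{t_1}$.
\begin{itemize}
\item On $\{y<c+3\eps\}$ he plays $v^{\chi^{-1}(y)}$ until time $T$.
\item On $\{y\ge c+3\eps\}$ he plays $v_0$ until time $s_0$ and then computes $y'=R^1_{s_0}$. He continues with $\beta^-$ if $y'\ge m$, and with $\beta^+$ if $y'<m$.
\end{itemize}
In both computations he uses $u$, $X$ and the control he has played so far. By Lemma \ref{read}(i), this defines an observing strategy $\beta$.

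(4) \emph{The bound.} In an $\eta_0$-play of $\beta$ we have $y=Y_t$ and $y'=Y_{s_0}$. Consider the event
\[
A=\{Y_t\ge c+3\eps\}\cap\{|X_{s_0}-x_0|<\rho\}\in\F_{s_0}.
\]
On $A\cap\{Y_{s_0}\ge m\}$ the continuation is $\beta^-$, so locality, (\ref{two}) and (\ref{near}) give $Y_{s_0}<m$. On $A\cap\{Y_{s_0}<m\}$ they give $Y_{s_0}>m$. Hence $P(A)=0$. Since $\{Y_t\ge c+3\eps\}\in\F_t$, Lemma \ref{reach} shows that this event is null.

(5) \emph{Admissibility.} Fix $u$. For $\F_t$-measurable $\theta$ put $F(\theta)=J(t,x;u,v^\theta)-\chi(\theta)$. This map is local, and it is continuous by Lemma \ref{stab}. Since $J$ and $c$ are bounded, $F(\theta^-)>0$ for a sufficiently negative constant $\theta^-$. Let $\theta^+$ be the first $n$ with $J(t,x;u,v^n)<c+2\eps$. It is finite by (\ref{dense}), and $F(\theta^+)<0$.

Lemma \ref{ivt} gives $\theta$ with $F(\theta)=0$. The solution of the FBSDE with controls $(u,v^\theta)$ then satisfies $Y_t=\chi(\theta)<c+3\eps$. Along this solution Player II computes $y=\chi(\theta)$, so $\beta(u,X)=v^\theta$. This is a play.
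\end{proof}

\section{When observation is worth nothing}

In this section $\check W\le W$ on $(t,T)\times\R$. Fix $\eta\in[0,1]$, where $\eta=0$ is allowed only if the inequality is strict. With $N$ from Lemma \ref{dual}, put
\[
w_0(s,\cdot)=\check W(s,\cdot)-\eta e^{N(s-T)},\qquad w_1(s,\cdot)=W(s,\cdot)+\eta e^{N(s-T)},\qquad w_\theta=(1-\theta)w_0+\theta w_1 .
\]
The gap $g=w_1-w_0$ is continuous and positive on $(t,T)\times\R$. For $\F_r$-measurable $\theta\in[0,1]$, $w_\theta(r,\cdot)$ is a terminal function at time $r$. By (\ref{comp}) and the bound $\E_sp_r\ge e^{-N(r-s)}$, Proposition \ref{dpp} remains true with $w_1,w_0$ in place of $W,\check W$. By Lemmas \ref{short}(i) and \ref{reg}, there is $C_1$ such that, for all controls and $r-s\le\delta_0$,
\begin{equation}\label{move}
\big|G^{\zeta;u,v}_{s,r}[w_i(r,\cdot)]-w_i(s,\zeta)\big|\le C_1(1+|\zeta|)(r-s)^{1/2},\qquad i=0,1.
\end{equation}

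\begin{lemma}\label{step}
Let $0<r-s\le\delta_0$, $\beta\in\cB_{s,r}$ and $\zeta,y\in L^2(\F_s)$. Suppose that, on an event $A\in\F_s$,
\[
w_0(s,\zeta)<y<w_1(s,\zeta),\qquad 2C_1(1+|\zeta|)(r-s)^{1/2}<g(s,\zeta).
\]
Then there are $u\in\cU_{s,r}$ and an $\F_s$-measurable $\theta\in(0,1)$ such that $G^{\zeta;u,\beta(u)}_{s,r}[w_\theta(r,\cdot)]=y$ on $A$.
\end{lemma}

\begin{proof}
We argue on $A$ and abbreviate $G^u[\theta]=G^{\zeta;u,\beta(u)}_{s,r}[w_\theta(r,\cdot)]$. Let $m=w_{1/2}(s,\zeta)$. By (\ref{move}), $G^u[0]<m<G^u[1]$ for every $u$. Proposition \ref{dpp} and pasting give controls $u^+$ and $u^-$ with $G^{u^+}[1]>y$ and $G^{u^-}[0]<y$.

Let $u=u^+$ on $\{y\ge m\}$ and $u=u^-$ on $\{y<m\}$. Then $G^u[0]<y<G^u[1]$. The map $\theta\mapsto G^u[\theta]-y$ is local, and it is continuous by Lemma \ref{short}(ii). So Lemma \ref{ivt} provides a zero, which cannot be $0$ or $1$.
\end{proof}

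The control is fixed before $\theta$ is varied because $\beta$ need not be continuous in $u$. This is the reason for the restriction on the length of the step.

\begin{proof}[Proof of Theorem \ref{main}(i)]
Let $\beta$ be an observing strategy with dates $(t_i)$, and let $\eps>0$. By Proposition \ref{basic} it suffices to find an $\eta$-play with $Y_t\ge W(t,x)-2\eps$.

We construct stopping times $t<\tau_1<\tau_2<\dots<T$, each with countably many values, together with controls and a solution of (\ref{sys}) on $[[t,\tau_j]]$. Let $u^j$ be the control of Player I continued by $u_0$ after $\tau_j$, and let $X^j$ be the state stopped at $\tau_j$. The induction hypothesis is
\begin{equation}\label{ind}
\begin{gathered}
v\equiv\beta(u^j,X^j)\quad\text{and}\quad |Y|\le C(1+|X|)\quad\text{on }[[t,\tau_j]],\\
w_0(\tau_j,X_{\tau_j})<Y_{\tau_j}<w_1(\tau_j,X_{\tau_j}),
\end{gathered}
\end{equation}
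where $C$ is the constant of Lemma \ref{short}(i).

(1) \emph{The first step.} Take a constant $\tau_1\in(t,t_1)$ with $\tau_1-t\le\delta_0$. On $[t,\tau_1]$ the strategy sees only $X_t=x$, so it acts as an element of $\cB_{t,\tau_1}$. By Proposition \ref{dpp}, some $u$ gives $G_{t,\tau_1}[w_1(\tau_1,\cdot)]\ge W(t,x)-\eps$. By Lemma \ref{short}(ii), $G_{t,\tau_1}[w_\theta(\tau_1,\cdot)]\ge W(t,x)-2\eps$ for a constant $\theta\in(0,1)$ close to $1$. The corresponding solution satisfies (\ref{ind}).

(2) \emph{The induction step.} Let $k_j$ be the least positive integer $k$ such that
\[
2^{-k}\le\delta_0,\qquad 2^{-k}<T-\tau_j,\qquad 2C_1(1+|X_{\tau_j}|)2^{-k/2}<g(\tau_j,X_{\tau_j}).
\]
Let $\tau_{j+1}$ be the smaller of $\tau_j+2^{-k_j}$ and the first date $t_i>\tau_j$. Consider one of the countably many nonempty events $A=\{\tau_j=s,\ \tau_{j+1}=r\}\in\F_s$. We have $t_i\le s<r\le t_{i+1}$ for some $i$. The map
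\[
\beta_A(u')=\beta\big(u^j|_{[t,s]}\oplus u'\oplus u_0,\;X^j\big)\big|_{(s,r]}
\]
belongs to $\cB_{s,r}$. Apply Lemma \ref{step} to $\beta_A$, with $\zeta=1_AX_{\tau_j}$ and $y=1_AY_{\tau_j}$. On $A\times(s,r]$ we continue the controls and the solution by those which the lemma provides. The pieces fit together at time $s$. They are square integrable after pasting over all $A$, by the conditional bounds of Lemma \ref{short}(i). Since $0<\theta<1$ and $g(r,\cdot)>0$, the second line of (\ref{ind}) holds at $\tau_{j+1}$.

It remains to check that $v\equiv\beta(u^{j+1},X^{j+1})$ up to $\tau_{j+1}$. On $[[t,\tau_j]]$ this follows from Definition \ref{obs} with $S=\tau_j$. On $A\times(s,r]$, use the stopping time $S$ which equals $r$ on $A$ and $\tau_j\wedge s$ elsewhere. The control $u^{j+1}$ agrees on $[[t,S]]$ with the control inserted in $\beta_A$. Also $X^{j+1}=X^j$ on $[[t,S\wedge t_i]]$, because $S\wedge t_i\le\tau_j$. So Definition \ref{obs} applies again.

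(3) \emph{The limit.} Since $|Y|\le C(1+|X|)$, Gronwall's lemma bounds $X^j$ in $\mathcal S^2$, uniformly in $j$. It\^o's formula for $|Y|^2$ then bounds $\E\int_t^{\tau_j}(|Z|^2+\|K\|^2)ds$. In particular, $\sup_j|X_{\tau_j}|<\infty$.

On $\{\lim_j\tau_j<T\}$ the points $(\tau_j,X_{\tau_j})$ would remain in a compact subset of $(t,T)\times\R$, on which $g$ is bounded away from zero. Then $(k_j)$ would be bounded, and all but finitely many steps would have length at least $2^{-\sup_j k_j}$. This is impossible, so $\tau_j\uparrow T$.

The integrals in (\ref{sys}) therefore define a solution on $[t,T]$, and it has no jump at $T$. By (\ref{ind}) and Lemma \ref{reg}, $|Y_T-\Phi(X_T)|\le\eta$. By Definition \ref{obs}, $v\equiv\beta(u,X)$ on every $[[t,\tau_j]]$, hence on $[t,T]$. This is the required $\eta$-play.
\end{proof}

\section{An example}

Let $T=3$, $d=1$ and $U=V=[-1,1]$. For $i=1,2,3$, let $a_i\ge0$ be a continuous function supported in $[i-\frac12,i]$, with integral $1$. For $\gamma,\kappa\ge0$ put
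\begin{gather*}
b=a_1(s)v-\gamma y,\qquad\sigma=\kappa,\qquad h=\kappa(1\wedge|e|),\qquad\Phi(x)=\gamma x,\\
f=\gamma x-3a_1(s)v+a_2(s)\big((3+u)x-2|x|\big)+3a_3(s)(1+v).
\end{gather*}
The controls are separated, so Isaacs' condition holds. For $\gamma=0$ the system is decoupled. For $\gamma>0$ the functions $f$ and $\Phi$ increase in $x$ with slope at least $\gamma$, and $b$ decreases in $y$, so the monotonicity condition of \cite{LW} holds. In both cases (H2.1) and (H2.2) are satisfied.

\begin{proposition}
There are $c_0,C>0$ such that the following holds at $(t,x)=(0,0)$ for all $\gamma,\kappa\in[0,c_0]$.

{\rm(i)} $W\ge-1-C(\gamma+\kappa)$ and $\Wop\le-2+C(\gamma+\kappa)$. Moreover, $\Wobs=W$ if $\gamma=0$, while $\Wobs=\Wop$ if $\gamma,\kappa>0$.

{\rm(ii)} If $\kappa=0<\gamma$, there is an observing strategy with exactly one play for each $u$, and this play satisfies $Y_0\le-17/10$.
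\end{proposition}

\begin{proof}
(i) We have $Y_s=\E_s[\gamma X_3+\int_s^3f\,d\tau]$. With $M=\sup_{\tau\ge s}\E_s|X_\tau|$, this gives $\E_s|Y_\tau|\le C(1+M)$ and $M\le|X_s|+C+C\gamma(1+M)$. For small $c_0$ it follows that $|Y_s|\le C(1+|X_s|)$, with $C$ independent of $\gamma$ and $\kappa$. Therefore $X_s=\int_0^sa_1v\,d\tau+O(\gamma+\kappa)$ in $\E_0$-mean, and pathwise if $\kappa=0$. Put
\[
\bar v=\int_0^3a_1v\,d\tau,\qquad\bar u=\int_0^3a_2u\,d\tau,\qquad D=3\int_0^3a_3(1+v)d\tau\in[0,6].
\]
Then, uniformly in the controls,
\[
J(0,0;u,v)=\E_0\big[\bar u\bar v-2|\bar v|+D\big]+O(\gamma+\kappa),\qquad J(2,0;u,v)=\E_2D+O(\gamma).
\]
Against $\beta\in\cB_{0,3}$, Player I plays $0$ until time $1$ and then the sign of $\bar v$. This gives $\bar u\bar v-2|\bar v|=-|\bar v|\ge-1$. Against a given $u$, Player II takes $\bar v=\pm1$ with $\bar v\,\E_0\bar u\le0$, and $D=0$. This proves the two bounds. Finally, $W(2,0)\le C\gamma<6-C\gamma\le\check W(2,0)$, so Proposition \ref{basic} and Theorem \ref{main}(ii) apply.

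(ii) Suppose that $v$ equals an $\F_2$-measurable variable $w$ on $(2,3]$. On this interval the system is a linear differential equation, and $Y_2=\alpha X_2+\alpha'(1+w)$ with constants $\alpha=O(\gamma)$ and $\alpha'=3+O(\gamma)$. The variable $Q=\alpha X_2+\int_0^2f\,d\tau$ is known to Player II at time $2$. Along any solution,
\begin{equation}\label{Q}
Q=\bar u\bar v-2|\bar v|+O(\gamma)\quad\text{pathwise},\qquad Y_0=\E_0[Q+\alpha'(1+w)].
\end{equation}

The observation dates are $\frac12$ and $2$. Player II plays $0$ until time $\frac12$, computes $y=R^0_{1/2}$, and sets $m=10y+18$. On $(\frac12,2]$ he plays $\bar v=-1$ if $m\ge0$, and $\bar v=1$ otherwise. On $(2,3]$ he plays $w$, chosen as follows. If $|m|>1$, he takes $w=1$ when $y\le0$, and $w=-1$ when $y>0$. If $|m|\le1$, he solves
\begin{equation}\label{w}
Q+\alpha'(1+w)=y+\bar v(\bar u-m)
\end{equation}
and truncates $w$ to $[-1,1]$. Under (\ref{Q}), this equation reads $\alpha'(1+w)=\frac15+\frac m{10}+|m|+O(\gamma)$, so no truncation occurs for small $\gamma$.

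In a play $y=Y_0$. On $\{|m|>1\}$, (\ref{Q}) would give $Y_0\ge3-C\gamma$ when $y\le0$, and $Y_0\le-1+C\gamma$ when $y>0$. Hence $|m|\le1$, and so $Y_0\le-17/10$. Taking $\E_0$ in (\ref{w}) gives $m=\E_0\bar u$. Thus $u$ determines $y$ and $\bar v$. On $[0,2]$ we then have
\[
X_s=\int_0^s(a_1\bar v-\gamma Y_\tau)d\tau,\qquad Y_s+\int_0^sf\,d\tau=y+\bar v(\E_s\bar u-m).
\]
This is a pathwise Lipschitz system for $(X,Y)$, so it has a unique solution, which determines $Q$ and $w$. Hence there is at most one play.

Conversely, put $m=\E_0\bar u$ and solve this system. Its solution is bounded uniformly in $\gamma$, so the estimate for $Q$ in (\ref{Q}) holds and (\ref{w}) has a solution $w\in[-1,1]$. Then $Y_2=\alpha X_2+\alpha'(1+w)$, and the solution extends to $[2,3]$ with the right terminal value. Martingale representation supplies $Z$ and $K$. This is a play.
\end{proof}

\begin{remark}\rm
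The first case of Theorem \ref{main} also occurs with $\Wop<W$. Give Player I a second control $u'\in[-1,1]$ and add $M_0u'$ to $f$, where $M_0>0$. Both bounds in (i) then shift by $3M_0$, with $C$ depending on $M_0$. Compare two solutions which start at the same $(s,x)$, with $(u,u')=(0,1)$ and $(0,-1)$ and arbitrary controls of Player II. The estimate at the beginning of the proof, applied to their difference, shows that the first payoff exceeds the second by at least $(2M_0-C-C\gamma M_0)(3-s)$, where now $C$ does not depend on $M_0$. So for large $M_0$ and small $\gamma$ we have $\check W<W$ on $[0,3)\times\R$, and $\Wobs=W$.
\end{remark}

\section{Appendix: Proof of Proposition \ref{dpp}}

In the Appendix of \cite{LW}, the strategy used after time $r$ is selected according to the state $\tilde X_r$ of the coupled system on $[s,r]$. Its nonanticipativity is deduced from the claim that two controls which agree on $[[s,S]]$ produce the same state on $\{S>r\}$. For a coupled system this can fail, because $Y$ also depends on the controls on the complementary event. We therefore select the continuation by means of a decoupled approximation of $\tilde X$, and then remove the error by subdivision.

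\begin{proof}
By symmetry it is enough to consider $W$. For $r=T$ the inequality follows from the definition of $W$, locality and Lipschitz continuity. The argument below covers $r<T$.

(1) Let $\delta=r-s$. We first show that
\begin{equation}\label{approx}
\esssup_uG^{\zeta;u,\beta(u)}_{s,r}[W(r,\cdot)]\ge W(s,\zeta)-C(1+|\zeta|)\delta^{3/2}.
\end{equation}
By locality and Lipschitz continuity in $\zeta$, we may assume that $\zeta=x$ is constant. Let $(\tilde X,\tilde Y)$ belong to the solution defining $G^{x;u,\beta(u)}_{s,r}[W(r,\cdot)]$. Let $\bar X$ solve the forward equation of (\ref{sys}) from $(s,x)$, with the same controls and with $Y$ replaced by the constant $W(r,x)$. By Gronwall's lemma and Lemma \ref{short}(i),
\[
\E_s|\tilde X_r-\bar X_r|^2\le C\E_s\Big(\int_s^r|\tilde Y_\tau-W(r,x)|d\tau\Big)^2\le C(1+|x|^2)\delta^3 .
\]
Divide $\R$ into intervals $O_j$ of length $\delta^{3/2}$, and pick $x_j\in O_j$. Choose $\beta_j\in\cB_{r,T}$ such that $J(r,x_j;u,\beta_j(u))\le W(r,x_j)+\delta^{3/2}$ for all $u$. For $u\in\cU_{s,T}$ define
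\[
\beta^*(u)=\beta(u|_{[s,r]})\oplus\sum_j1_{\{\bar X_r\in O_j\}}\beta_j(u|_{(r,T]}).
\]
If $u\equiv u'$ on $[[s,S]]$, the corresponding processes $\bar X$ agree on $[[s,S\wedge r]]$, by pathwise uniqueness for the forward equation. Hence $\beta^*\in\cB_{s,T}$.

The terminal function $\Psi=J(r,\cdot\,;u,\beta^*(u))$ satisfies
\[
\Psi(\tilde X_r)-W(r,\tilde X_r)\le2L|\tilde X_r-\bar X_r|+(2L+1)\delta^{3/2}.
\]
So (\ref{flow}), (\ref{comp}) and the Cauchy--Schwarz inequality give
\[
J(s,x;u,\beta^*(u))\le G^{x;u,\beta(u)}_{s,r}[W(r,\cdot)]+C(1+|x|)\delta^{3/2}.
\]
Taking the essential supremum over $u$ proves (\ref{approx}).

(2) Now divide $[s,r]$ into $n$ steps $[s_{i-1},s_i]$ of length $\delta/n$. We define $u$ and $X$ successively on these steps, starting from $X_s=\zeta$. Once $u$ is fixed up to time $s_{i-1}$, $\beta$ induces an element of $\cB_{s_{i-1},s_i}$. By (\ref{approx}) and pasting, we can choose $u$ on $(s_{i-1},s_i]$ so that the solution $(X^i,Y^i,Z^i,K^i)$, with initial state $X_{s_{i-1}}$ and terminal function $W(s_i,\cdot)$, satisfies
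\[
Y^i_{s_{i-1}}\ge W(s_{i-1},X_{s_{i-1}})-e_{i-1},\qquad\text{where }e_i:=C(1+|X_{s_i}|)n^{-3/2}.
\]
Since $|Y^i|\le C(1+|X^i|)$, we have $\E_s\sup|X|^2\le C(1+|\zeta|^2)$, uniformly in $n$. Apply Lemma \ref{dual} with $\Psi=W(r,\cdot)$. Here $\xi_i\le e_i$ for $i<n$, and $\xi_n=0$. Therefore
\[
G^{\zeta;u,\beta(u)}_{s,r}[W(r,\cdot)]\ge W(s,\zeta)-e_0-\sum_{i=1}^{n-1}\E_s[p_{s_i}e_i]\ge W(s,\zeta)-C(1+|\zeta|)n^{-1/2}.
\]
Letting $n\to\infty$ completes the proof.
\end{proof}

\end{document}
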